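\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{I}
\newcommand{\F}{\mathbb{F}}
\newcommand{\loc}{\approx_{\mathrm{loc}}}
\newcommand{\comp}{\approx_{\mathrm{c}}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\word}{\mathrm{word}}

\title{If Post-Quantum One-Way Functions Exist, a Known Pure State\\Can Look Like Noise to Efficient Single-Qubit Measurements}
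\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, He, and O'Donnell showed that every pure state can be certified with few adaptive single-qubit measurements, given an oracle that describes the state. We ask whether the oracle can be replaced by the state's preparation circuit and a perfect quantum computer, linked classically to the lab. Assuming post-quantum one-way functions, it cannot. We construct a pure state with a public polynomial-size circuit that no such certifier of polynomial size can distinguish from the \emph{maximally mixed state}. In particular, two known orthogonal pure states can hide a bit from efficient single-qubit measurements, which is impossible without a bound on computation.

We also determine the exact assumption behind a weaker phenomenon. There is an efficiently preparable pure state on which the complete depolarization of one qubit is undetectable by these certifiers \emph{if and only if} there are quantumly samplable distributions that are statistically far and computationally indistinguishable. All circuits and assumptions are non-uniform.
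\end{abstract}

\section{Introduction}

In \emph{state certification}, a device claims to output an $n$-qubit pure state $\ket{\psi}$, and we wish to check the claim using simple measurements. Huang, Preskill, and Soleimanifar~\cite{HPS} showed that single-qubit measurements on polynomially many copies are enough for almost every $\ket\psi$. Gupta, He, and O'Donnell~\cite{GHO} extended this to every $\ket\psi$. Their test rests on the fact that any two states are both phase states in some \emph{decision tree (DT) basis}. That is, some adaptive sequence of single-qubit measurements gives uniformly random outcomes on both states, and so preserves the coherence between them.

To find this basis, their algorithm consults an oracle for outcome probabilities of $\ket\psi$. The tests for typical states in~\cite{HPS,CLSW,CLS} similarly consult oracles for amplitudes. Abdul Sater et al.~\cite{AGMOC} point out that such oracles are $\#\mathsf{P}$-hard to implement, and give an oracle-free test for Clifford circuits applied to product states. Their result shows that the hardness of an oracle need not make the certification problem hard.

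Suppose, then, that we replace the oracle by the best equipment we could hope to own: the circuit that prepares $\ket\psi$, and a flawless quantum computer. The computer sends measurement instructions to the lab and receives the outcomes. We call this arrangement a \emph{local tester} (Definition~\ref{def:tester}). It can make its own copies of $\ket\psi$, reflect about $\ket\psi$, and rehearse any experiment. \emph{If we can prepare a state ourselves, can we efficiently certify someone else's copy with single-qubit measurements?}

Under a standard cryptographic assumption we cannot, even when the device is promised to output either $\ket\psi$ or white noise. Throughout, states and circuits are families indexed by a security parameter $\lambda$. ``Efficient'' refers to non-uniform quantum circuits of size $\mathrm{poly}(\lambda)$, and cryptographic assumptions are made against such circuits.

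\begin{maintheorem}
Assume that post-quantum one-way functions exist. Then there is an efficiently preparable pure state $\ket\psi$ on $n=\Theta(\lambda)$ qubits such that no efficient local tester, given the circuit for $\ket\psi$ and polynomially many copies of the lab state, distinguishes $\proj\psi$ from $\Id/2^n$ with non-negligible advantage.
\end{maintheorem}

The state has no secret key, and both restrictions on the tester are needed. An efficient tester with joint access to the qubits can undo the circuit, and an inefficient local tester can run the algorithm of~\cite{GHO}.

Write $\rho\loc\sigma$ if no efficient local tester distinguishes $\rho$ from $\sigma$ with non-negligible advantage. The Main Theorem is the case of the following result in which $\rho$ has no qubits.

\begin{theorem}\label{thm:purify}
Assume that post-quantum one-way functions exist. Let $\rho$ have an efficiently preparable purification with $e$ additional qubits. Then $\rho$ has an efficiently preparable purification $\ket\psi$, with $e'=e+\Theta(\lambda)$ additional qubits, such that $\proj\psi\loc\rho\otimes\Id/2^{e'}$.
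\end{theorem}

Walgate, Short, Hardy, and Vedral~\cite{WSHV} proved that adaptive local measurements perfectly distinguish any two orthogonal pure states. For this reason, data hiding has to use mixed states~\cite{DLT}. Taking $\rho=\Id/2$ in Theorem~\ref{thm:purify} shows that, with one qubit per party, their theorem has no efficient version.

\begin{corollary}\label{cor:hiding}
Assume that post-quantum one-way functions exist. Then there is an efficiently preparable $\ket\psi$ such that $\ket\psi$ and $Z_1\ket\psi$ are orthogonal, yet no efficient local tester distinguishes them with non-negligible advantage.
\end{corollary}

Thus the family $e^{i\theta Z_1}\ket\psi$ has quantum Fisher information $4$, which adaptive local measurements attain~\cite{ZZJ}, while efficient ones cannot tell $\theta=0$ from $\theta=\pi/2$.

Our second result shows that some cryptographic assumption is necessary, and identifies it exactly when only one qubit is replaced by noise. An \emph{EFID pair} consists of two distributions on strings, each samplable by an efficient quantum circuit, that are computationally indistinguishable and have total variation distance at least $1/\mathrm{poly}(\lambda)$.

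\begin{theorem}\label{thm:equiv}
EFID pairs exist if and only if there is an efficiently preparable pure state $\ket\psi$ with
\[
\proj\psi\ \loc\ \tfrac{\Id}{2}\otimes\Tr_1\proj\psi .
\]
\end{theorem}

The right-hand state has fidelity at most $1/2$ with $\ket\psi$, so EFID pairs already rule out efficient certification. One-way puzzles yield EFID pairs whose samplers take logarithmic advice, and conversely~\cite{KT,CGG}. This assumption is not known to imply one-way functions. We prove Theorem~\ref{thm:purify} in Section~\ref{sec:construction} and Theorem~\ref{thm:equiv} in Section~\ref{sec:equiv}.

The closest earlier result is the lower bound of~\cite{GHO} for measurements with limited adaptivity. It uses a superposition of codewords written in nonorthogonal qubit states, and bounds the cross terms one qubit at a time. We borrow both ideas; such codes also appear in Liu's work on isolated qubits~\cite{Liu}. A DT basis escapes that lower bound by keeping two codewords equally likely. Our observation is that, for an alphabet in general position, \emph{a measurement that does this must predict the codeword that it is measuring}. An efficient tester cannot predict a pseudorandom codeword.

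Haar-random states also look like noise to efficient single-qubit measurements~\cite{GFE,BMW}, but they have no small circuits. The union bound over testers used there does not reach testers that are larger than the preparation circuit. Pseudorandom states~\cite{JLS} depend on a secret key. Work on computational entanglement~\cite{ABV,BFG,YAKH} hides entanglement or correlations, sometimes even when the circuit is public, whereas the property hidden here is easy to test with a joint measurement. Finally, Carrasco et al.~\cite{CEG} connect certification to cryptography in the other direction, using certification protocols to build one-way puzzles from one-way state generators.

\paragraph{Future directions.}
Our proofs use the small dimension of each site. Does Corollary~\ref{cor:hiding} hold, under a standard assumption, for two parties holding $n/2$ qubits each? Do EFID pairs suffice for the Main Theorem? Lastly, Theorem~\ref{thm:equiv} concerns one particular faulty lab state. We do not know whether the nonexistence of EFID pairs allows efficient certification against all lab states.

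\section{The Construction}\label{sec:construction}

In this section we prove Theorem~\ref{thm:purify}.

\subsection{Local Testers}

All circuits use Clifford$+T$ gates. A pure state is \emph{efficiently preparable} if an efficient unitary circuit produces it from $\ket{0\cdots0}$, returning any ancillas to $\ket0$. A mixed state is efficiently preparable if it is a marginal of such a state. We write $\comp$ for indistinguishability by all efficient quantum circuits.

\begin{definition}\label{def:tester}
A \emph{local tester} is a quantum circuit, called the \emph{controller}, that accesses its input state only through classical instructions. An instruction names an input qubit and a circuit acting on that qubit and a fresh ancilla. The lab runs this circuit, measures the ancilla, and returns the outcome. Qubits may be addressed repeatedly and in any adaptive order. At the end, the controller accepts or rejects.
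\end{definition}

Up to gate approximation, this includes arbitrary single-qubit bases, POVMs, and weak measurements. As the controller is non-uniform, it may contain the circuit for the target.

\begin{remark}\label{rem:copies}
The controller can simulate instructions on a state that it has prepared itself. Hence, if $\rho\loc\sigma$ and both states are efficiently preparable, a hybrid argument gives $\rho^{\otimes t}\loc\sigma^{\otimes t}$ for every polynomial $t$. We therefore analyze a single copy.
\end{remark}

After the tester stops, measure every input qubit in the computational basis. The \emph{transcript} $\tau$ records all instructions, all outcomes (including these last ones), and the decision $D(\tau)\in\{0,1\}$.

\begin{lemma}\label{lem:transcript}
For every local tester there are weights $q_\tau\geq0$ and unit product vectors $\ket{x_\tau}=\bigotimes_i\ket{x_{\tau,i}}$ such that input $\rho$ gives transcript $\tau$ with probability $q_\tau\bra{x_\tau}\rho\ket{x_\tau}$. In particular,
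\begin{equation}\label{eq:complete}
\sum_\tau q_\tau\bra{x_\tau}\rho\ket{x_\tau}=1\qquad\text{for every state }\rho.
\end{equation}
Each $\ket{x_{\tau,i}}$ can be computed exactly from $\tau$, up to a scalar, in polynomial time.
\end{lemma}
\begin{proof}
When the controller is fed the outcomes in $\tau$, its probability of issuing the instructions and decision in $\tau$ does not depend on $\rho$. On qubit $i$, the transcript specifies a product of $2\times2$ Kraus operators followed by $\bra0$ or $\bra1$. This is a row vector over $\mathbb{Q}(\sqrt2,\sqrt{-1})$. Discard transcripts in which some row vector vanishes, and let $\bra{x_{\tau,i}}$ be the normalized row vector. Absorb the squared norms and the controller's probability into $q_\tau$.
\end{proof}

The tester's \emph{acceptance operator} is $M=\sum_\tau D(\tau)q_\tau\proj{x_\tau}$.

\subsection{Ambiguous Letters}

The DT bases of~\cite{GHO} exist because two Bloch vectors always have a common perpendicular. We use an alphabet that exploits the failure of this fact for three vectors.

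\begin{definition}
Let $\Sigma=\{0,1\}^8$. Fix $\eta>0$ and single-qubit states $\ket{\chi_a}$ for $a\in\Sigma$. For a unit vector $\ket x\in\mathbb{C}^2$, put $\ell_x(a)=|\braket{x}{\chi_a}|^2$. The letter $a$ is \emph{ambiguous for $x$} if $|\ell_x(a)-\ell_x(a')|<\eta$ for some $a'\neq a$.
\end{definition}

\begin{lemma}\label{lem:alphabet}
There are a rational $\eta\in(0,1)$ and states $\ket{\chi_a}$ such that every $x$ has at most $8$ ambiguous letters. The states form $128$ orthonormal bases, each prepared exactly by a Clifford$+T$ circuit.
\end{lemma}
\begin{proof}
Let the Bloch vectors be $\pm b_1,\dots,\pm b_{128}$. A \emph{difference at $j$} is an expression $2b_j$, or $b_j\pm b_l$ with $l\neq j$. If a letter of the $j$th basis is ambiguous for $x$, then $|\vec x\cdot v|<2\eta$ for some difference $v$ at $j$, where $\vec x$ is the Bloch vector of $x$.

Call $(v_1,v_2,v_3)$ \emph{triangular} if each $v_i$ is a difference at an index that does not occur in the earlier ones. For independent uniform $b_j$, every triangular triple is almost surely linearly independent. Indeed, after conditioning on all Bloch vectors except the new one, $v_i$ is uniform on a sphere, and so avoids the span of its predecessors. There are finitely many triples, and linear independence is an open condition. We can therefore achieve it with Clifford$+T$ bases, which are dense.

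Choose $\eta$ so small that no unit $\vec x$ satisfies $|\vec x\cdot v_i|<2\eta$ for all three members of a triangular triple. Two differences involve at most four indices. So if five bases contained ambiguous letters, we could greedily select a triangular triple that contradicts the choice of $\eta$.
\end{proof}

Fix this alphabet and set $\kappa=\eta^2/36$. For a word $c\in\Sigma^m$, write $\ket{\chi_c}=\bigotimes_i\ket{\chi_{c_i}}$.

\begin{lemma}\label{lem:amgm}
Let $c^1,\dots,c^J\in\Sigma^m$ with $2\leq J\leq9$, and let $\ket x$ be a unit product vector. Suppose there are $t$ positions $i$ at which two of the numbers $\ell_{x_i}(c^j_i)$ differ by at least $\eta$. Then
\[
\prod_{j=1}^J|\braket{x}{\chi_{c^j}}|^{2/J}\leq(1-\kappa)^t\bra x\omega\ket x,
\qquad\text{where}\quad\omega=\bigotimes_{i=1}^m\frac1J\sum_{j=1}^J\proj{\chi_{c^j_i}}.
\]
\end{lemma}
\begin{proof}
Apply AM--GM at each position. Suppose two of the numbers there, $\ell,\ell'\in[0,1]$, differ by at least $\eta$. Replacing both by $\sqrt{\ell\ell'}$ preserves the geometric mean and lowers the arithmetic mean by $(\sqrt\ell-\sqrt{\ell'})^2/J\geq\kappa$. Hence $\mathrm{GM}\leq\mathrm{AM}-\kappa\leq(1-\kappa)\mathrm{AM}$ at that position.
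\end{proof}

The state $\omega$ does not depend on $x$. This will let us sum the bound over transcripts using~\eqref{eq:complete}, however adaptive the tester is.

\subsection{Our State and Its Key Property}

The heart of the proof is that a superposition of well-separated pseudorandom words looks like noise.

\begin{theorem}\label{thm:decohere}
Let $\ket\psi=\sum_{r\in R}\alpha_r\ket{\chi_{c(r)}}\ket{\beta_r}$ be a unit vector, where $\sum_r|\alpha_r|^2=1$, each $\ket{\beta_r}$ is a unit vector, and $c(r)\in\Sigma^m$ with $m\geq\lambda$. Suppose that:
\begin{enumerate}
\item[(a)] for $r\neq r'$, the words $c(r),c(r')$ differ in at least $m/4$ positions;
\item[(b)] $|R|(1-\kappa)^{m/8}\leq2^{-\lambda}$;
\item[(c)] for $r$ drawn with probability $|\alpha_r|^2$, the pair consisting of the classical word $c(r)$ and the state $\ket{\beta_r}$ is computationally indistinguishable from a uniform word and an independent state~$\sigma$.
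\end{enumerate}
Then $\proj\psi\loc\Id/2^m\otimes\sigma$.
\end{theorem}

We prove this in Section~\ref{sec:interference}. First we construct a state to which it applies.

The obstacle is erasing the seed. From a pseudorandom generator $G$ we can prepare $\sum_s\ket s\ket{\chi_{G(s)}}$, but a tester can then read $s$. We will apply Hadamard gates to the seed register, and then imprint its new value on the word by swapping pairs of letters. A little hashing handles the possibility that $G$ is not injective.

Let $\ket{\hat\rho}$ be the given purification of $\rho$, with purifying register $\mathsf E$ of $e$ qubits. Put $m=C\lambda$ for a sufficiently large even constant $C$, and let $t$ be the least multiple of $\lambda$ with $t\geq8m+2e$. A string $y\in\{0,1\}^t$ specifies $\word(y)\in\Sigma^m$ by its first $8m$ bits, and a Pauli operator $P_y$ on $\mathsf E$ by its next $2e$ bits. Identify $\{0,1\}^t$ with $\F^{t/\lambda}$, where $\F=\mathrm{GF}(2^\lambda)$. We use the following objects.
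\begin{itemize}
\item A post-quantum pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{2t}$. It exists by~\cite{HILL}, whose black-box reduction applies equally to quantum distinguishers of classical strings.
\item An invertible affine map $T$ of $\F_2^{2t}$, chosen below. Writing $T(z)=(z_0,z_1)\in(\F^{t/\lambda})^2$, define $y(z,h)=z_0+hz_1$ for $h\in\F$. For uniform $z$, the strings $(y(z,h))_{h\in\F}$ are uniform and pairwise independent.
\item A linear code $L:\F_2^{2\lambda}\to\F_2^{m/2}$ of distance at least $m/6$, which exists by the Gilbert--Varshamov bound. Let $\pi_d$ swap positions $2i-1$ and $2i$ for each $i$ with $(Ld)_i=1$.
\item An efficient function $g:\{0,1\}^\lambda\to\{0,1\}$, chosen below.
\end{itemize}

\noindent\textbf{Algorithm} $\textsc{Prepare}$:
\begin{enumerate}
\item \textbf{Prepare} $\ket{\hat\rho}$ and a seed register in the state $2^{-\lambda}\sum_{s\in\{0,1\}^\lambda,\,h\in\F}(-1)^{g(s)}\ket{s,h}$.
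\item \textbf{Compute} $y=y(G(s),h)$. Controlled on $y$, prepare $\ket{\chi_{\word(y)}}$ in a new register $\mathsf A$ and apply $P_y$ to $\mathsf E$. Uncompute $y$.
\item \textbf{Apply} a Hadamard gate to each qubit of the seed register.
\item \textbf{Permute} the qubits of $\mathsf A$ by $\pi_d$, controlled on the value $d=(d_1,d_2)$ of the seed register.
\end{enumerate}

This circuit is efficient, and its output $\ket\psi$ purifies $\rho$ with $e+m+2\lambda$ additional qubits. Define
\[
A(z,d_1)=2^{-\lambda}\sum_{s\in G^{-1}(z)}(-1)^{g(s)+s\cdot d_1}.
\]
Then $\ket\psi$ has the form in Theorem~\ref{thm:decohere}, with indices $r=(z,h,d)$ for $z$ in the image of $G$, and
\[
\alpha_r=2^{-\lambda}(-1)^{h\cdot d_2}A(z,d_1),\qquad
c(r)=\pi_d\big(\word(y(z,h))\big),\qquad
\ket{\beta_r}=\ket d\otimes P_{y(z,h)}\ket{\hat\rho}.
\]
By Parseval's identity, $\mu(z,d_1)=A(z,d_1)^2$ is a probability distribution. Thus $|\alpha_r|^2$ is the distribution in which $(z,d_1)\sim\mu$, and $h,d_2$ are independent and uniform. Since $|R|\leq2^{4\lambda}$, condition~(b) holds for large $C$.

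\begin{proposition}
There is a choice of $T$ for which condition~(a) holds.
\end{proposition}
\begin{proof}
Choose $T$ uniformly, and fix distinct $r=(z,h,d)$ and $r'=(z',h',d')$.

Suppose that $(z,h)\neq(z',h')$. If $z=z'$, the pair $(y(z,h),y(z',h'))$ is uniform. Otherwise $(T(z),T(z'))$ is a uniform pair of distinct strings, so $(y(z,h),y(z',h'))$ is within $2^{-2t}$ of uniform. In both cases, a Chernoff bound shows that $c(r),c(r')$ have distance at least $m/4$ except with probability $2^{-\Omega(m)}$.

Now suppose that $(z,h)=(z',h')$ and $d\neq d'$. At least $m/6$ pairs of positions are swapped by exactly one of $\pi_d,\pi_{d'}$. Since $y(z,h)$ is uniform, each such pair independently holds two different letters with probability $255/256$, and then contributes $2$ to the distance. Again the distance is at least $m/4$ except with probability $2^{-\Omega(m)}$.

For large $C$, a union bound over at most $2^{8\lambda}$ pairs finishes the proof.
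\end{proof}

The next proof uses two-point sampling~\cite{CG} to extract from a distribution that is dense in a pseudorandom one, in the spirit of~\cite{RTTV}.

\begin{proposition}
There is a choice of $g$ for which condition~(c) holds with $\sigma=\Id/2^{2\lambda}\otimes\rho\otimes\Id/2^e$.
\end{proposition}
\begin{proof}
Let $p_z=2^{-\lambda}|G^{-1}(z)|$ and $\nu(z,d_1)=2^{-\lambda}p_z$. The collision probability $\delta=\sum_zp_z^2$ is negligible because $G$ is pseudorandom. Write the marginal of $\mu$ on $d_1$ as $2^{-\lambda}(1+\xi(d_1))$, so that
\[
\xi(d_1)=2^{-\lambda}\sum_{s\neq s',\ G(s)=G(s')}(-1)^{g(s)+g(s')+(s+s')\cdot d_1}.
\]
Draw $g$ from an efficient $4$-wise independent family. Expanding gives $\E_gA(z,d_1)^4\leq3\nu(z,d_1)^2$ and $\E_g\xi(d_1)^2\leq2\delta$. By Markov's inequality, we can fix $g$ with
\begin{equation}\label{eq:g}
\sum_{z,d_1}\frac{\mu(z,d_1)^2}{\nu(z,d_1)}\leq9
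\qquad\text{and}\qquad 2^{-\lambda}\sum_{d_1}\xi(d_1)^2\leq6\delta.
\end{equation}
In particular, $d_1$ is negligibly far from uniform under $\mu$.

We claim that $(y(z,h),d_1)\comp(y^*,d_1)$, where $y^*$ is independent and uniform. Let $f$ be the acceptance probability of an efficient distinguisher, and put
\[
\Delta(z,d_1)=\E_hf(y(z,h),d_1)-\E_{y^*}f(y^*,d_1).
\]
By Cauchy--Schwarz and~\eqref{eq:g}, the advantage is $|\E_\mu\Delta|\leq3(\E_\nu\Delta^2)^{1/2}$. Under $\nu$, the string $z$ is an output of $G$ on a uniform seed, and $d_1$ is independent and uniform. If $z$ were uniform instead, pairwise independence would give $\E\Delta^2\leq2^{-\lambda}$.

Given $(z,d_1)$, two runs of the distinguisher produce a random variable in $[-1,1]$ with mean $\Delta(z,d_1)$. The product of two independent such variables has mean $\Delta(z,d_1)^2$. The security of $G$ therefore implies that $\E_\nu\Delta^2$ is negligible, proving the claim.

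It follows that $(y(z,h),d)$ is pseudorandom. From $(y,d)$ we can efficiently produce the word $\pi_d(\word(y))$ and the state $\ket d\otimes P_y\ket{\hat\rho}$. For uniform $(y,d)$, the word, the string $d$, and the Pauli operator are independent and uniform. A uniform Pauli operator on $\mathsf E$ turns $\ket{\hat\rho}$ into $\rho\otimes\Id/2^e$, which gives~(c).
\end{proof}

Theorem~\ref{thm:purify} now follows from Theorem~\ref{thm:decohere}, and the Main Theorem follows with Remark~\ref{rem:copies}. For Corollary~\ref{cor:hiding}, take $\rho=\Id/2$ on the first qubit. Then $\bra\psi Z_1\ket\psi=0$. A local tester can apply $Z_1$ itself, so $Z_1\ket\psi$ also looks maximally mixed.

\subsection{Analysis of the Interference (Proof of Theorem~\ref{thm:decohere})}\label{sec:interference}

Fix an efficient local tester, and define
\[
a_r(\tau)=\alpha_r\sqrt{q_\tau}\,\bra{x_\tau}\big(\ket{\chi_{c(r)}}\ket{\beta_r}\big).
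\]
On input $\ket\psi$, the transcript has distribution $P(\tau)=|\sum_ra_r(\tau)|^2$. We compare this with the \emph{mixed experiment}, which draws $r$ with probability $|\alpha_r|^2$ and runs the tester on $\ket{\chi_{c(r)}}\ket{\beta_r}$. There the pair $(r,\tau)$ has probability $|a_r(\tau)|^2$, and $\tau$ has distribution $P'(\tau)=\sum_r|a_r(\tau)|^2$. By~(c), the acceptance probability in the mixed experiment is negligibly far from that on $\Id/2^m\otimes\sigma$. It remains to show that $d_{\mathrm{TV}}(P,P')$ is negligible.

Call $(c,\tau)$ \emph{good} if $c_i$ is ambiguous for $x_{\tau,i}$ at no more than $m/8$ positions $i\in[m]$. By Lemma~\ref{lem:transcript}, goodness can be decided efficiently. Let $R_\tau$ be the set of $r$ for which $(c(r),\tau)$ is good.

\begin{proposition}\label{prop:good}
The probability $\varepsilon=\sum_\tau\sum_{r\notin R_\tau}|a_r(\tau)|^2$ is negligible.
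\end{proposition}
\begin{proof}
First run the tester on $\proj{\chi_c}\otimes\sigma$ with $c$ uniform. For fixed $\tau$, the probability of $(c,\tau)$ is proportional to $\prod_i\ell_{x_{\tau,i}}(c_i)$. So, conditioned on $\tau$, the letters are independent, and $c_i=a$ with probability $\ell_{x_{\tau,i}}(a)/128\leq1/128$. By Lemma~\ref{lem:alphabet}, each letter is ambiguous with probability at most $1/16$. Hoeffding's inequality shows that $(c,\tau)$ is good except with probability $e^{-m/128}$.

An efficient circuit that receives a classical word $c$ and a second register can prepare $\ket{\chi_c}$, simulate the tester, and decide goodness. By~(c), $\varepsilon$ exceeds $e^{-m/128}$ by at most a negligible amount.
\end{proof}

\begin{proposition}\label{prop:cross}
It holds that $\sum_\tau\sum_{r\in R_\tau}\sum_{r'\neq r}|a_r(\tau)a_{r'}(\tau)|\leq2^{-\lambda}$.
\end{proposition}
\begin{proof}
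Fix $r\neq r'$, and suppose $r\in R_\tau$. By~(a), there are at least $m/8$ positions where $c(r)_i$ differs from $c(r')_i$ and is not ambiguous. Apply Lemma~\ref{lem:amgm} with $J=2$ to the first register, and AM--GM to the second. This gives
\[
|a_r(\tau)a_{r'}(\tau)|\leq|\alpha_r\alpha_{r'}|\,(1-\kappa)^{m/8}\,
q_\tau\bra{x_\tau}\Big(\omega\otimes\tfrac12\big(\proj{\beta_r}+\proj{\beta_{r'}}\big)\Big)\ket{x_\tau},
\]
where the state $\omega$ depends only on $r,r'$. By~\eqref{eq:complete}, the sum over these $\tau$ is at most $|\alpha_r\alpha_{r'}|(1-\kappa)^{m/8}$. Now use $(\sum_r|\alpha_r|)^2\leq|R|$ and~(b).
\end{proof}

We have no bound on cross terms between two indices outside $R_\tau$, but we do not need one. Expanding $P(\tau)$ and dropping the nonnegative quantity $|\sum_{r\notin R_\tau}a_r(\tau)|^2$ gives
\[
P(\tau)\geq\sum_{r\in R_\tau}|a_r(\tau)|^2-2\sum_{r\in R_\tau}\sum_{r'\neq r}|a_r(\tau)a_{r'}(\tau)|.
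\]
Since $P$ and $P'$ are both probability distributions, Propositions~\ref{prop:good} and~\ref{prop:cross} show that
\[
d_{\mathrm{TV}}(P,P')=\sum_\tau\max\{P'(\tau)-P(\tau),0\}\leq\varepsilon+2\cdot2^{-\lambda}
\]
is negligible. This proves Theorem~\ref{thm:decohere}.

\section{Losing One Qubit}\label{sec:equiv}

In this section we prove Theorem~\ref{thm:equiv}. An EFID pair is not known to supply long pseudorandom words with short seeds, so we suppress interference in a different way. We build a state $\ket u$ whose superposition with $\ket{0\cdots0}$ looks like a mixture. Following an idea of Aaronson, Atia, and Susskind~\cite{AAS}, we turn a tester that detects the superposition into an algorithm that maps one branch to the other. Our task is to make this algorithm solve a \emph{prescribed} instance of a hard puzzle. Until the final proof, we assume that an EFID pair $(\mathcal D_0,\mathcal D_1)$ exists.

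\subsection{The Hard-to-Interfere State}

We start by turning the pair into a puzzle; compare~\cite{CGG}. Choose $K\in\{0,1\}^\lambda$ uniformly, and let $s\in\{0,1\}^k$ consist of polynomially many samples from $\mathcal D_{K_j}$ for each $j$. Let $p$ be the distribution of $s$, and let $\key(s)$ be the most likely $K$ given $s$. With enough samples, $\Pr[\key(s)\neq K]\leq2^{-\lambda}$. A hybrid argument replaces every sample by one from $\mathcal D_0$, even when $K$ is known. Hence:
\begin{equation}\label{eq:hard}
\text{given $s\sim p$, an efficient circuit outputs $\key(s)$ with only negligible probability.}
\end{equation}

Purifying the sampler gives an efficiently preparable $b$-qubit state $\sum_s\sqrt{p_s}\ket{\Phi_s}$, where $\lambda\leq k\leq b$. Each unit vector $\ket{\Phi_s}$ has a register in the state $\ket s$ and a register for $K$. If $\Pi_s$ projects the latter onto $\ket{\key(s)}$, then
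\begin{equation}\label{eq:correct}
\E_{s\sim p}\big\|(\Id-\Pi_s)\ket{\Phi_s}\big\|^2\leq2^{-\lambda}.
\end{equation}

Next we make these vectors nearly orthogonal to all product states. The following is a limited-independence version of the overlap bound of~\cite{GFE}; Low~\cite{Low} obtains such bounds from designs.

\begin{lemma}\label{lem:flat}
There are an efficient unitary $U$ and a number $Q=O(b^4)$ such that $|\bra xU\ket{\Phi_s}|^2\leq Q2^{-b}$ for every $s$ in the support of $p$ and every unit product vector $\ket x$.
\end{lemma}
\begin{proof}
Take $U=S_2H^{\otimes b}S_1$. Here $S_1,S_2$ are independent diagonal matrices, each with efficiently computable $t$-wise independent signs, and $t=\Theta(b^2)$ is even. For such signs $\epsilon_j$ and any complex vector $v$, Khintchine's inequality gives $\E|\sum_j\epsilon_jv_j|^t\leq t^{t/2}\|v\|^t$. Therefore
\[
\Pr\Big[\big|\textstyle\sum_j\epsilon_jv_j\big|>2\sqrt t\,\|v\|\Big]\leq2^{-t}.
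\]
By a union bound, we can fix $S_1$ so that every amplitude of every $H^{\otimes b}S_1\ket{\Phi_s}$ has modulus at most $2\sqrt t\,2^{-b/2}$. The unit product vectors have a $2^{-b}$-net of size $2^{O(b^2)}$. For large enough $t$, a second union bound fixes $S_2$ so that $|\bra xU\ket{\Phi_s}|\leq4t2^{-b/2}$ for all $s$ and all $x$ in the net. Thus $Q=25t^2$ suffices.
\end{proof}

Let $m=C'k$, with the constant $C'$ large enough that $(1-\kappa)^{m/2}\leq2^{-12k}$. Fix an $\F_2$-linear code $c:\{0,1\}^k\to\Sigma^m$ in which the words for distinct strings agree in at most $m/100$ positions. A random linear map has this property for large $C'$, by Chernoff and union bounds. Define
\[
\ket u=\sum_s\sqrt{p_s}\,\ket{\chi_{c(s)}}_{\mathsf A}\otimes U\ket{\Phi_s}_{\mathsf B}.
\]
To prepare $\ket u$, run the purified sampler, prepare $\ket{\chi_{c(s)}}$ controlled on $s$, and apply $U$.

\subsection{Bounding the Cross Term}

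\begin{theorem}\label{thm:vacuum}
If $M$ is the acceptance operator of an efficient local tester, then $|\bra uM\ket{0^{m+b}}|$ is negligible.
\end{theorem}

Fix the tester, write $\ket{x_\tau}=\ket{x_\tau^{\mathsf A}}\ket{x_\tau^{\mathsf B}}$, and abbreviate
\[
\alpha_s=\braket{x^{\mathsf A}_\tau}{\chi_{c(s)}},\qquad
\alpha_*=\braket{x^{\mathsf A}_\tau}{0^m},\qquad
\beta_s=\bra{x^{\mathsf B}_\tau}U\ket{\Phi_s},\qquad
\beta_*=\braket{x^{\mathsf B}_\tau}{0^b}.
\]
All four numbers depend on $\tau$. Let $\Lambda(\tau)$ consist of eight strings $s$ with the largest $|\alpha_s|$, breaking ties arbitrarily. We first show that every transcript essentially confines $s$ to this list.

\begin{lemma}\label{lem:list}
For every $s$ in the support of $p$, we have $\sum_{\tau:\,s\notin\Lambda(\tau)}q_\tau|\alpha_s\beta_s|^2\leq2^{-3k}$.
\end{lemma}
\begin{proof}
Let $S$ be any set of nine strings. Their codewords show nine distinct letters in at least $m-36m/100\geq m/2$ positions. At each such position, one of the letters is not ambiguous. Lemma~\ref{lem:amgm} therefore gives a state $\omega_S$ such that, for every $\tau$,
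\[
\prod_{s'\in S}|\alpha_{s'}|^{2/9}\leq2^{-12k}\bra{x^{\mathsf A}_\tau}\omega_S\ket{x^{\mathsf A}_\tau}.
\]
If $s\notin\Lambda(\tau)$, the left side for $S=\Lambda(\tau)\cup\{s\}$ is at least $|\alpha_s|^2$. Hence $|\alpha_s|^2$ is at most the sum of the right side over all $S$, of which there are at most $2^{9k}$. Multiply by $q_\tau|\beta_s|^2$, and apply~\eqref{eq:complete} to each state $\omega_S\otimes U\proj{\Phi_s}U^\dagger$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vacuum}]
We have
\begin{equation}\label{eq:sum}
\bra uM\ket{0^{m+b}}=\sum_{s,\tau}\sqrt{p_s}\,D(\tau)q_\tau\,\overline{\alpha_s\beta_s}\,\alpha_*\beta_*.
\end{equation}
Fix an integer $N=\mathrm{poly}(\lambda)$. Call $s$ \emph{heavy} if $p_s\geq2^{-3k}$. For heavy $s$, choose $\theta_s\in\{1,2^{-1},\dots,2^{-2k}\}$ with $\sqrt{p_s}\leq\theta_s<2\sqrt{p_s}$. Call $(s,\tau)$ \emph{balanced} if $s$ is heavy, $\alpha_s\neq0$, and $|\alpha_*|\leq N\theta_s|\alpha_s|$. We split~\eqref{eq:sum} into four parts.

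\emph{Strings that are not heavy.} Cauchy--Schwarz and~\eqref{eq:complete} give $\sum_\tau q_\tau|\alpha_s\beta_s\alpha_*\beta_*|\leq1$. These strings therefore contribute at most $2^k2^{-3k/2}=2^{-k/2}$ in absolute value.

\emph{Unbalanced pairs with $s$ heavy and $s\notin\Lambda(\tau)$.} By Cauchy--Schwarz and Lemma~\ref{lem:list}, these contribute at most $\sum_s\sqrt{p_s}\,2^{-3k/2}\leq2^{-k/2}$.

\emph{Unbalanced pairs with $s$ heavy and $s\in\Lambda(\tau)$.} Here $\sqrt{p_s}|\alpha_s|\leq|\alpha_*|/N$, and there are at most eight such $s$ for each $\tau$. By Lemma~\ref{lem:flat}, the contribution is at most
\[
\frac{8\sqrt Q}{N}\sum_\tau q_\tau|\alpha_*|^2\,2^{-b/2}|\beta_*|
\leq\frac{8\sqrt Q}{N}\sum_\tau q_\tau|\alpha_*|^2\,\frac{2^{-b}+|\beta_*|^2}{2}
=\frac{8\sqrt Q}{N}.
\]
The equality is~\eqref{eq:complete} for the state $\proj{0^m}\otimes\frac12(\Id/2^b+\proj{0^b})$.

\emph{Balanced pairs.} For a string $s$ and $\theta\in\{1,\dots,2^{-2k}\}$, define
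\[
f_{s,\theta}(\tau)=\begin{cases}D(\tau)\,\dfrac{\alpha_*}{N\theta\alpha_s}&\text{if $\alpha_s\neq0$ and $|\alpha_*|\leq N\theta|\alpha_s|$,}\\[1.5ex]0&\text{otherwise,}\end{cases}
\qquad F_{s,\theta}=\sum_\tau f_{s,\theta}(\tau)q_\tau\proj{x_\tau}.
\]
Then $|f_{s,\theta}|\leq1$. The ratio $\alpha_*/\alpha_s$ is unchanged by rescaling $x^{\mathsf A}_\tau$, so $f_{s,\theta}(\tau)$ is efficiently computable by Lemma~\ref{lem:transcript}. For heavy $s$, put
\[
\gamma_s=\big(\bra{\chi_{c(s)}}\otimes\bra{\Phi_s}U^\dagger\big)F_{s,\theta_s}\big(\ket{\chi_{c(s)}}\otimes\ket{0^b}\big)
=\sum_\tau f_{s,\theta_s}(\tau)q_\tau|\alpha_s|^2\,\overline{\beta_s}\beta_*,
\]
and put $\gamma_s=0$ otherwise. The balanced pairs contribute exactly $\sum_{s\text{ heavy}}\sqrt{p_s}N\theta_s\gamma_s$, whose modulus is at most $2N(\E_{s\sim p}|\gamma_s|^2)^{1/2}$.

We bound this by attacking the puzzle. Let $V$ be the unitary that simulates both the controller and the lab, with all measurements deferred and $\tau$ recorded in its workspace. Given $s$:
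\begin{enumerate}
\item Guess $\theta$ uniformly from its $2k+1$ possible values, and prepare $\ket{\chi_{c(s)}}_{\mathsf A}\ket{0^b}_{\mathsf B}$.
\item Apply $V$. Controlled on $\tau$, prepare a fresh qubit in the state $f_{s,\theta}(\tau)\ket0+\sqrt{1-|f_{s,\theta}(\tau)|^2}\ket1$. Apply $V^\dagger$.
\item Apply $U^\dagger$ to $\mathsf B$, measure its register for $K$, and output the result.
\end{enumerate}
This algorithm can be implemented efficiently to within error $2^{-\lambda}$, so we may analyze the exact version. After Step~2, the component in which the workspace and the fresh qubit are zero is $F_{s,\theta}\ket{\chi_{c(s)}}\ket{0^b}$. Thus, when $s$ is heavy and $\theta=\theta_s$, the state $\sigma_s$ of $\mathsf B$ just before the measurement satisfies
\[
|\gamma_s|^2\leq\bra{\Phi_s}\sigma_s\ket{\Phi_s}\leq2\Tr(\Pi_s\sigma_s)+2\big\|(\Id-\Pi_s)\ket{\Phi_s}\big\|^2.
\]
By~\eqref{eq:correct}, the algorithm outputs $\key(s)$ with probability at least $(\frac12\E|\gamma_s|^2-2^{-\lambda})/(2k+1)$. By~\eqref{eq:hard}, $\E|\gamma_s|^2$ is negligible.

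Altogether, $|\bra uM\ket{0^{m+b}}|$ is at most $8\sqrt Q/N$ plus a negligible term. This holds for every polynomial $N$, and $Q$ is a fixed polynomial, so the theorem follows.
\end{proof}

We can now make a unitary operation pass for a measurement. To \emph{tag} a qubit, append a block in the state $\ket{0^{m+b}}$ and, controlled on the qubit, prepare $\ket u$ in that block.

\begin{corollary}\label{cor:tag}
Let $\ket\Gamma$ be efficiently preparable, and let $\ket\psi$ result from tagging a set $J$ of its qubits. Let $\rho$ result from measuring the qubits $J$ of $\ket\psi$ in the computational basis and forgetting the outcomes. Then $\proj\psi\loc\rho$.
\end{corollary}
\begin{proof}
Use a hybrid argument, measuring the qubits of $J$ one at a time. Purify the earlier measurements by copying their outcomes into qubits that the tester ignores. Two adjacent hybrids then have the form
\[
\ket0\ket{\Gamma_0}\ket{0^{m+b}}+\ket1\ket{\Gamma_1}\ket u,
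\]
with and without a measurement of the first qubit. Here $\ket0\ket{\Gamma_0}+\ket1\ket{\Gamma_1}$ is efficiently preparable and includes all the other blocks.

For an acceptance operator $M$, define $M_{ij}=(\bra i\bra{\Gamma_i}\otimes\Id)M(\ket j\ket{\Gamma_j}\otimes\Id)$. The two acceptance probabilities differ by $2\,\mathrm{Re}\bra uM_{10}\ket{0^{m+b}}$. For $\zeta^4=1$, the operator
\[
M^{(\zeta)}=M_{00}+\zeta M_{01}+\overline\zeta M_{10}+M_{11}
\]
is the acceptance operator of an efficient local tester on the last block: its controller prepares $\ket0\ket{\Gamma_0}+\zeta\ket1\ket{\Gamma_1}$ and simulates the instructions on those qubits. Since $M_{10}=\frac14\sum_\zeta\zeta M^{(\zeta)}$, Theorem~\ref{thm:vacuum} shows that the difference is negligible.
\end{proof}

\subsection{The Equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Suppose that an EFID pair exists. Prepare the purified sampler, copy $s$ into a new register, and append a uniform superposition over $h\in\{0,1\}^\lambda$. Compute $h\cdot K\bmod2$ into a fresh qubit, which we place first, and apply $U$ to the sampler's $b$ qubits. By~\eqref{eq:correct}, the resulting state $\ket\Gamma$ is negligibly far from
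\[
2^{-\lambda/2}\sum_{s,h}\sqrt{p_s}\,\ket{h\cdot\key(s)}\ket{s,h}\otimes U\ket{\Phi_s}.
\]
Let $\ket\psi$ be obtained by tagging every qubit of $\ket\Gamma$ except the first. By Corollary~\ref{cor:tag},
\[
\proj\psi\ \loc\ \rho:=\E_{s,h,d}\big[\proj{h\cdot\key(s)}\otimes\sigma_{s,h,d}\big].
\]
Here $\sigma_{s,h,d}$ is the tagged basis state $\ket{s,h,d}$, which can be prepared efficiently from $(s,h,d)$. The string $h$ is uniform and independent of $(s,d)$, and Lemma~\ref{lem:flat} gives
\[
\Pr[s,d]=p_s|\bra dU\ket{\Phi_s}|^2\leq Q\cdot p_s2^{-b}.
\]
A circuit that computes $\key(s)$ from $(s,d)$ with probability $\varepsilon$ therefore succeeds with probability at least $\varepsilon/Q$ when $d$ is replaced by a uniform string. So $\key(s)$ remains hard to compute from $(s,d)$.

The Goldreich--Levin theorem~\cite{GL} says that a random parity of an unpredictable string is indistinguishable from a uniform bit. Its proof applies to our quantum distinguishers, since their inputs are classical and they can be rerun. Hence $h\cdot\key(s)$ is pseudorandom given $(s,h,d)$, and
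\[
\proj\psi\ \loc\ \rho\ \comp\ \tfrac\Id2\otimes\Tr_1\rho\ \loc\ \tfrac\Id2\otimes\Tr_1\proj\psi.
\]
The last relation follows from the first, because the controller can simulate a maximally mixed first qubit.

Conversely, suppose that an efficiently preparable $\ket\psi$ satisfies $\proj\psi\loc\frac\Id2\otimes\Tr_1\proj\psi$. Measure all qubits but the first in the computational basis, and measure the first in a uniformly random Pauli basis. Let $\mathcal D_0,\mathcal D_1$ be the distributions of the basis and outcomes on the two states. Both are efficiently samplable, and they are computationally indistinguishable by assumption.

The outcomes on the other qubits have the same distribution in both cases. Conditioned on them, the first qubit has a unit Bloch vector $v$ in the first case and is maximally mixed in the second. Therefore
\[
d_{\mathrm{TV}}(\mathcal D_0,\mathcal D_1)=\E\Big[\frac{|v_X|+|v_Y|+|v_Z|}{6}\Big]\geq\frac16,
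\]
and $(\mathcal D_0,\mathcal D_1)$ is an EFID pair.
\end{proof}

\end{document}
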